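# Stable Embeddings of the Data Manifold by Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder maps data on an $m$-dimensional manifold to a few latent coordinates, and it should keep distinct data points apart. For a random linear map, Whitney's $2m+1$ coordinates are enough. We determine how many a randomly initialized deep ReLU network needs. For every compact manifold of dimension $m\ge2$ and every fixed depth, the distortion stays bounded in probability as the width $n$ grows if and only if the output dimension $k$ is at least $3m-1$. For analytic manifolds and $2m+1\le k\le 3m-2$, the network is injective with probability tending to one. Yet with probability bounded away from zero it contracts some distance by a factor of order $n^{(m-1)/(2(k-2m))}$, and this exponent is exact. The contraction is caused by the boundaries of linear regions on the manifold. Our proofs integrate over the biases to locate these boundaries, and use volumes of tubes to pass to distances.

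## 1 Introduction

Deep neural networks (DNNs) are often used to compress their input. The usual justification is the manifold hypothesis, which says that high dimensional data is concentrated near a manifold of much smaller dimension $m$ (Fefferman et al., 2016). The number of latent coordinates should then be governed by $m$. Almost every linear map to $\mathbb R^{2m+1}$ embeds a compact $m$-manifold (Whitney, 1936; Sauer et al., 1991), and Whitney's theorems still guide the choice of latent dimension (Zhan et al., 2026).

Puthawala et al. (2022) brought Whitney's argument to ReLU networks. They showed that an injective network on $\mathbb R^m$ remains injective after a random projection to $2m+1$ coordinates. An injective encoder may still bring two inputs so close together that no decoder can separate them in the presence of noise. The standard guarantee against this, due to Bora et al. (2017), takes a union bound over linear regions and needs an output dimension that grows with the logarithm of the width. This leaves a basic question: *what is the least output dimension at which a random ReLU network embeds the data manifold with a distortion that does not grow with the width?*

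We answer it using an idea of Tiwari and Konidaris (2022), who built on Hanin and Rolnick (2019). They restrict each neuron to the data manifold and integrate over its bias, which bounds the density of linear boundaries on the manifold. They then bound the distance to these boundaries by the volume of a tube. Their subject is expressivity, and they do not consider embeddings. We apply the same two steps to the *chords* of the manifold. Integration over the biases tells us how a chord is cut by linear boundaries. A tube volume tells us how close the image of a normalized chord can come to zero.

The answer is $3m-1$. It agrees with Whitney's number for surfaces and is larger for every $m\ge3$. For every other output dimension $k\ge 2m+1$ we also find, up to constant factors, the probability that some distance is contracted by a prescribed amount. To our knowledge, neither the threshold nor this law was known, even for one hidden layer.

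## 2 Preliminaries and Background

We first define stability and then describe the networks. Our assumptions are listed in Appendix A, and Appendix C discusses earlier work in more detail.

### 2.1 Data Manifold and Definitions

Let $M\subset\mathbb R^{n_{\rm in}}$ be a compact smooth submanifold without boundary, of dimension $m\ge2$. The *lower Lipschitz constant* of a map $f$ on $M$ is
$$\lambda(f)=\inf_{x\ne y\in M}\frac{|f(x)-f(y)|}{|x-y|}.$$
If $\lambda(f)>0$, then $1/\lambda(f)$ is the Lipschitz constant of the decoder $f^{-1}$. A $C^1$ map has $\lambda(f)>0$ exactly when it is an embedding, that is, an injective immersion. For connected $M$, using geodesic distance instead would change $\lambda$ by a bounded factor.

**Definition 2.1.** *A sequence of random maps $F_n$ embeds $M$ stably if*
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\Pr(\lambda(F_n)\le\varepsilon)=0.$$

The upper Lipschitz constants of our networks are bounded in probability (Proposition E.1). Stability therefore means that their bi-Lipschitz distortion is bounded in probability.

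### 2.2 Linear Regions of Random ReLU Networks

Let $\sigma(a)=\max(a,0)$. We consider $L\ge1$ hidden layers of width $n$. Starting from $h_0(x)=x$, put
$$z_{l,i}(x)=w_{l,i}\cdot h_{l-1}(x)+b_{l,i},\qquad h_l(x)=\sqrt{2/n}\,\big(\sigma(z_{l,i}(x))\big)_{i=1}^n,\qquad F_n(x)=Ah_L(x)\in\mathbb R^k.$$
The entries of the $w_{l,i}$ and of the $k\times n$ matrix $A$ are standard Gaussian. The biases are $N(0,\tau^2)$ with $\tau>0$, and all parameters are independent. Up to a scaling of the input, the weights follow the initialization of He et al. (2015).

The zero set of a pre-activation is a *linear boundary*. Informally, Tiwari and Konidaris (2022) show that the boundaries have density at most of order $n$ on $M$, and that a typical point of $M$ is at distance at least of order $1/n$ from them. We prove the versions of these estimates that we need.

## 3 Stable Embeddings of the Data Manifold

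Throughout, $c$ and $C$ are positive constants. They may depend on $M,L,k,\tau$ and on any fixed exponent, but not on $n$ or $\varepsilon$. The width is assumed to be sufficiently large. Define
$$\Phi_n(\varepsilon)=\min\Big\{1,\ \varepsilon^{k-2m}\min\big(\varepsilon^{-1},\sqrt n\big)^{m-1}\Big\}.$$
Our first result limits the probability of a large contraction.

**Theorem 3.1.** *Let $k\ge2m+1$ and fix $\beta\ge1$. For $n^{-1/2}\le\varepsilon\le1$,*
$$\Pr(\lambda(F_n)\le\varepsilon)\le C\,\Phi_n(\varepsilon).$$
*If $M$ is real analytic, the same holds for $n^{-\beta}\le\varepsilon\le1$.*

The proof is in Appendix E. The exponent of $\varepsilon$ changes at $n^{-1/2}$, which is the size of the jump of the Jacobian across one linear boundary. Our second result, proved in Appendix F, shows that both regimes are sharp.

**Theorem 3.2.** *Let $k\ge2m+1$ with $k\ne3m-1$, and fix $\beta\ge1$. For $n^{-\beta}\le\varepsilon\le1$,*
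$$\Pr(\lambda(F_n)\le\varepsilon)\ge c\,\Phi_n(\varepsilon).$$
*Moreover, $\Pr(\lambda(F_n)\le n^{-1/2})\ge c$ for every $1\le k\le3m-2$.*

Suppose that $M$ is analytic and $2m+1\le k\le3m-2$. For each fixed $a\in(0,1]$ and all large $n$, the two theorems give
$$c\,a^{k-2m}\le\Pr\big(\lambda(F_n)\le a\,n^{-\alpha}\big)\le C\,a^{k-2m},\qquad \alpha=\frac{m-1}{2(k-2m)},\tag{1}$$
with $c$ and $C$ independent of $a$. In particular, $F_n$ is injective on $M$ with probability tending to one, although it is not stable.

These bounds do not decide the critical case $k=3m-1$. We settle it by passing to infinite width, where $F_n$ converges in law to a Gaussian field $F_\infty$.

**Theorem 3.3.** *The field $F_\infty$ is almost surely $C^1$, and $\lambda(F_n)$ converges in law to $\lambda(F_\infty)$. The following are equivalent:*

1. *the networks $F_n$ embed $M$ stably;*
2. *$F_\infty$ is almost surely an embedding of $M$;*
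3. *$k\ge3m-1$.*

The proof is in Appendix G. The threshold does not depend on the depth, the ambient dimension or the curvature of $M$.

### 3.1 Intuition for the Threshold

A ball of radius $r$ meets about $nr$ linear boundaries. Each changes the Jacobian by about $n^{-1/2}$ in a random direction, so the Jacobian varies by about $\sqrt r$ over the ball. To know the derivative $DF_n(x)v$ to accuracy $\varepsilon\ge n^{-1/2}$, we must therefore know $x$ to accuracy $\varepsilon^2$ and the unit tangent vector $v$ to accuracy $\varepsilon$. This leaves $\varepsilon^{-2m}\varepsilon^{-(m-1)}$ distinguishable derivatives. Each is within $\varepsilon$ of zero with probability about $\varepsilon^k$. The two powers balance at $k=3m-1$.

Below the accuracy $n^{-1/2}$, individual boundaries matter. Consider a chord of length about $1/n$ that is cut by $m+1$ of them. Its difference quotient depends on the proportions in which it is cut, with a coefficient of about $n^{-1/2}$ for each. These proportions vary independently as we change the position and length of the chord. There are about $n^m$ places for such a chord, so the count becomes
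$$n^m\cdot(n^{-1/2}/\varepsilon)^{m+1}\cdot\varepsilon^{-(m-1)}=n^{(m-1)/2}\varepsilon^{-2m}.$$
Multiplying by $\varepsilon^k$ gives the second regime of $\Phi_n$.

## 4 Examples

### 4.1 Varying the Manifold Dimension

The table evaluates Theorem 3.3 and the scale $n^{-\alpha}$ in (1).

| $m$ | Whitney's dimension | Stable from | $n^{-\alpha}$ at $k=2m+1$ | $n^{-\alpha}$ at $k=3m-2$ |
|---|---|---|---|---|
| 2 | 5 | 5 | no gap | no gap |
| 3 | 7 | 8 | $n^{-1}$ | $n^{-1}$ |
| 4 | 9 | 11 | $n^{-3/2}$ | $n^{-3/4}$ |
| 10 | 21 | 29 | $n^{-9/2}$ | $n^{-9/16}$ |

The exponent always exceeds $1/2$. Thus the last output coordinate before the threshold removes a distortion larger than $\sqrt n$.

### 4.2 Data with Many Classes

The probability of instability can be arbitrarily close to one. Let $k\le3m-2$, and let $M$ be the union of the unit spheres of $N$ mutually orthogonal $(m+1)$-dimensional subspaces.

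By (9) below, the covariance of $F_\infty$ is a function of $|x|$, $|y|$ and $x\cdot y$ that does not involve $n_{\rm in}$. It is constant when $x$ and $y$ lie on different spheres. The increments of $F_\infty$ on different spheres are therefore independent. By Theorem 3.3, each sphere fails to be embedded with a probability $p_*>0$ that does not depend on $N$. Hence, for every $\varepsilon>0$,
$$\liminf_{n\to\infty}\Pr(\lambda(F_n)\le\varepsilon)\ge1-(1-p_*)^N.$$

## 5 Discussion and Conclusions

The density of linear regions is usually read as a measure of expressive power. We have shown that it also has a cost: a wide random ReLU network needs $m-2$ more output coordinates than Whitney's bound to embed a manifold stably. In the gap the network is injective with high probability, so injectivity results cannot detect the problem.

Our results are asymptotic in the width and concern networks of fixed depth at initialization. We have not estimated the constants or run experiments. At $k=3m-1$ we prove stability but do not determine the rate at which $\Pr(\lambda(F_\infty)\le\varepsilon)$ tends to zero. It also remains open whether analyticity can be removed from the second part of Theorem 3.1, and whether training removes the nearly collapsed chords.

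## A Assumptions

**A1:** The parameters are independent Gaussians as in Section 2.2, with $\tau>0$.

**A2:** The numbers $n_{\rm in}$, $L$ and $k$ are fixed as $n$ grows.

**A3:** $M$ is a compact smooth submanifold without boundary, of dimension $m\ge2$. It need not be connected.

**A4:** (Used only in Theorem 3.1 for $\varepsilon<n^{-1/2}$.) $M$ is real analytic.

## B Additional Background

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The oscillation of $f$ on a set $B$ is $\operatorname{osc}_Bf=\sup_{x,y\in B}|f(x)-f(y)|$.

**Charts and chords.** Fix $\gamma\in(0,1/16)$, small enough in terms of $m$ for Proposition F.3. Rotating the input does not change the law of the network. After a rotation, a neighbourhood of any $x_*\in M$ is a graph
$$\varphi(u)=x_*+(u,\psi(u)),\qquad u\in[-2\rho,2\rho]^m,\qquad |D\psi|\le\gamma.$$
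Put $U=[-\rho,\rho]^m$. A *chord* is a triple $p=(u,t,\omega)\in U\times(0,\rho]\times S^{m-1}$. Its endpoints are $x=\varphi(u)$ and $y=\varphi(u+t\omega)$, and $t\le|x-y|\le2t$. Define
$$s_l(p)=\frac{h_l(y)-h_l(x)}t,\qquad v(p)=s_0(p),\qquad s(p)=s_L(p).$$
The first $m$ coordinates of $v(p)$ form the vector $\omega$. By compactness, there are $r_0>0$ and finitely many charts whose chords include all pairs with $0<|x-y|<r_0$.

**Covering tame sets.** The o-minimal structure $\mathbb R_{\rm an}$ contains all semialgebraic sets and all compact analytic submanifolds. In a definable family of sets, the number of connected components is uniformly bounded. Definable maps do not increase dimension (van den Dries and Miller, 1996). The following consequence is classical (Yomdin and Comte, 2004), and we recall its proof.

**Proposition B.1.** *Consider a family of subsets of $\mathbb R^N$, definable in $\mathbb R_{\rm an}$, whose members have dimension at most $j$. The intersection of any member with a ball of radius $Y$ can be covered by $C(1+Y/\varepsilon)^j$ balls of radius $\varepsilon$, where $C$ depends only on the family.*

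*Proof.* Call the intersection $S$. Translate a cubical grid of mesh $\varepsilon/\sqrt N$ generically, so that its flats of codimension greater than $j$ miss $S$. For each closed cube that meets $S$, choose a face of least dimension that meets $S$. The relative boundary of this face misses $S$. The face therefore contains a whole component of the intersection of $S$ with the flat that it spans.

Each flat carries boundedly many components, and each face belongs to at most $2^N$ cubes. Finally, at most $C(1+Y/\varepsilon)^j$ flats of codimension at most $j$ meet the ball. ∎

## C Related Work

Random *linear* embeddings of manifolds were quantified by Baraniuk and Wakin (2009), Clarkson (2008), and Eftekhari and Wakin (2015). From this literature we take the device of covering normalized chords, treating long and short ones separately. Its bounds depend on the smoothness of the manifold being projected. They do not apply to $h_L(M)$, which is creased along the linear boundaries.

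For ReLU networks, Giryes et al. (2016) study how wide random layers transform distances, up to an additive error. Such an error says nothing about very short chords. Puthawala et al. (2022) study injectivity of layers and of deep networks, and Xie (2026) finds the sharp injectivity threshold of one Gaussian layer. Bora et al. (2017) show that a Gaussian matrix with order $n_{\rm in}L\log n$ rows preserves distances on the range of a ReLU network up to a constant factor. Hanin et al. (2022) bound the distortion of length and volume, which are averages over the manifold, whereas $\lambda$ is an infimum.

The method of integrating over biases comes from Hanin and Rolnick (2019) and, on manifolds, from Tiwari and Konidaris (2022). Özkan and Hirsch (2026) obtain leading constants for the expected size of the boundary set. Controlling a Jacobian by counting the neurons that switch is also familiar from work on adversarial examples (Bartlett et al., 2021).

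The infinite width limit is standard (Daniely et al., 2016; Hanin, 2023). Its limited smoothness for ReLU is studied by Di Lillo et al. (2025) and Di Lillo (2025). Covering and second moment arguments are the usual tools for hitting probabilities of Gaussian fields (Biermé et al., 2009). At the critical dimension we use Talagrand's (1998) idea of covering by cubes on which the field oscillates unusually little, developed further by Dalang et al. (2017) and Lee et al. (2023). We give a qualitative version based on the zero–one law.

## D Proof Sketch

For Theorem 3.1 we first integrate over the biases to bound the oscillation of the Jacobian. We then divide the chords into cells. On each cell, one Gaussian component of $A$ acts as a bias, and the probability of a contraction is at most the volume of a tube.

For Theorem 3.2 we apply the second moment method to chords of length about $1/n$ that are cut by $m+1$ boundaries of the first layer. The later layers preserve the separation between such chords.

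For Theorem 3.3 we show that the Jacobians of $F_\infty$ form a set of zero $2m$-dimensional Hausdorff measure. When $k=3m-1$, the matrices of deficient rank have codimension $2m$, and a random translate of that set misses them.

## E Proof of Theorem 3.1

Set $H_0=I$ and $g_{l,i}(x)=H_{l-1}(x)^Tw_{l,i}$. Let $H_l(x)$ be the matrix with rows $\sqrt{2/n}\,\mathbf 1\{z_{l,i}(x)>0\}\,g_{l,i}(x)^T$. The derivative of a Lipschitz function of one variable vanishes almost everywhere on its zero set. Hence, along every Lipschitz curve $x(a)$, the derivative of $h_l(x(a))$ is $H_l(x(a))\dot x(a)$ for almost every $a$.

A neuron *switches* on a set $B$ if $\mathbf 1\{z>0\}$ is not constant there. Let $K_l(B)$ be the number of neurons in the first $l$ layers that switch on $B$.

**Proposition E.1.** *Fix $q,R\ge1$. Let $B$ be a ball of radius $r\in[1/n,R]$ whose centre has norm at most $R$. Let $w$ be a standard Gaussian vector independent of the first $l$ layers. Then*
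$$\|K_l(B)\|_q\le Cnr,\qquad \|\operatorname{osc}_BH_l\|_q+\|\operatorname{osc}_BH_l^Tw\|_q\le C\sqrt r,$$
*and $\sup_B|H_l|$ and $\sup_B|H_l^Tw|$ have $L^q$ norm at most $C$.*

*Proof.* We use induction on $l$, for all $q$ and $R$ at once. The case $l=0$ is immediate. Put $G_i=\sup_B|g_{l,i}|$ and $O_i=\operatorname{osc}_Bg_{l,i}$. By induction, $\|G_i\|_q\le C$ and $\|O_i\|_q\le C\sqrt r$.

Let $x_0$ be the centre of $B$, and put $\chi_i=\mathbf 1\{|z_{l,i}(x_0)|\le rG_i\}$. A neuron that switches has $\chi_i=1$. Condition on everything except the biases of layer $l$. The $\chi_i$ are then independent, with means at most $CrG_i$.

For integer $q$, expand the $q$th power of $T=\sum_i\chi_i(1+G_i^2)$. There are at most $Cn^j$ terms with $j$ distinct indices. By Hölder's inequality, each has expectation at most $Cr^j$. Since $nr\ge1$, we get $\|T\|_q\le Cnr$. Now
$$K_l\le K_{l-1}+T,\qquad(\operatorname{osc}_BH_l)^2\le\frac4n\Big(T+\sum_iO_i^2\Big),\qquad\sup_B|H_l|^2\le\frac2n\sum_iG_i^2.$$
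This proves the claims that do not involve $w$.

Conditioning on the layers gives $\|(H_l(x)-H_l(y))^Tw\|_q\le C\sqrt{r'}$ whenever $|x-y|\le r'$ and $r'\ge1/n$. On a ball $B'$ of radius $2/n$, the matrix $H_l$ takes at most $2^{K_l(B')}$ values. The Gaussian maximal inequality and Cauchy–Schwarz give
$$\|\operatorname{osc}_{B'}H_l^Tw\|_q\le C\big\|\sqrt{1+K_l(B')}\,\operatorname{osc}_{B'}H_l\big\|_q\le Cn^{-1/2}.$$
Chain through $2^{-j}r$-nets of $B$, of size at most $C2^{jn_{\rm in}}$, and stop when the mesh lies in $[1/n,2/n)$. For $q>2n_{\rm in}$, the last two estimates yield
$$\|\operatorname{osc}_BH_l^Tw\|_q\le C\sum_{j\ge0}2^{jn_{\rm in}/q}(2^{-j}r)^{1/2}\le C\sqrt r.$$
Smaller $q$ follow. Adding $|H_l(x_0)^Tw|$ bounds the supremum. ∎

Fix a closed ball $B_*$ that contains the $1$-neighbourhood of $M$. We next show that the hidden layers do not collapse chords.

**Proposition E.2.** *Fix $x,y,x',y'\in B_*$, and write $\Delta_l=h_l(y)-h_l(x)$ and $\Delta_l'=h_l(y')-h_l(x')$. With probability at least $1-Ce^{-cn}$, for all $1\le l\le L$ and $a,a'\in\mathbb R$,*
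$$|a\Delta_l+a'\Delta_l'|\ge c\,|a\Delta_{l-1}+a'\Delta_{l-1}'|,\qquad|\Delta_l|\le2|\Delta_{l-1}|,\qquad|\Delta_l'|\le2|\Delta'_{l-1}|.$$

*Proof.* Given the earlier layers, $|\Delta_l|^2$ is at most $2|\Delta_{l-1}|^2/n$ times a $\chi^2_n$ variable. Similarly, $|h_l(x)|^2$ is at most $2(|h_{l-1}(x)|^2+\tau^2)/n$ times such a variable. Outside an exponentially unlikely event, this proves the upper bounds and shows that $|h_l|\le C$ at the four points.

Condition on earlier layers for which these bounds hold. Let $I$ be the set of neurons in layer $l$ that are active at all four points. We have $\Pr(i\in I)\ge c_1>0$. Indeed, it suffices that the bias exceed a large constant and that the four weighted sums be smaller than that constant in absolute value.

For a unit vector $e$ we have $\Pr(|w_{l,i}\cdot e|\le c_1/2)\le c_1/2$. Hence $\mathbb E[\mathbf 1_{i\in I}(w_{l,i}\cdot e)^2]\ge c_1^3/8$. Apply Bernstein's inequality to the entries of the quadratic form $n^{-1}\sum_{i\in I}(w_{l,i}\cdot e)^2$ on the span of $\Delta_{l-1}$ and $\Delta'_{l-1}$. With probability at least $1-Ce^{-cn}$, the form is at least $c|e|^2$ on this span. For $i\in I$, the $i$th coordinate of $a\Delta_l+a'\Delta'_l$ equals $\sqrt{2/n}\,w_{l,i}\cdot(a\Delta_{l-1}+a'\Delta'_{l-1})$. This proves the lower bound. ∎

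**Proposition E.3.** *There is $c_0>0$ such that the event $\mathcal G=\{\lambda(h_L)\ge c_0\}$ has probability at least $1-C_qn^{-q}$ for every $q$.*

*Proof.* By Propositions E.1 and E.2, Markov's inequality and a union bound, the following hold with the stated probability:

- $|h_L(x)-h_L(y)|\ge c|x-y|$ on a fixed $n^{-2}$-net of $B_*$;
- $|H_L|\le\sqrt n$ on $B_*$;
- $H_L$ has oscillation at most $n^{-1/4}$ on every ball of radius $1/n$ centred on $M$.

The first two give $|h_L(x)-h_L(y)|\ge(c/2)|x-y|$ for all $x,y\in B_*$ with $|x-y|\ge1/n$. For a closer pair in $M$, extend the segment from $x$ through $y$ to length $1/n$. By the third property, this changes the difference quotient by at most $n^{-1/4}$. ∎

If $\lambda(F_n)\le\varepsilon$, then $|As(p)|\le4\varepsilon$ for some $p$. Here $p$ is either a chord in one of our charts or a pair with $|x-y|\ge r_0$. For such a pair we put $s(p)=(h_L(y)-h_L(x))/|x-y|$.

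Call a deterministic set $\mathcal C$ of such $p$ an *$\eta$-cell* if
$$\|\operatorname{osc}_{\mathcal C}s\|_q+\|\operatorname{osc}_{\mathcal C}As\|_q\le C_q\eta\quad\text{for all }q.$$
Choose $p_0\in\mathcal C$. On $\mathcal G$, define
$$e=\frac{s(p_0)}{|s(p_0)|},\qquad\xi=Ae,\qquad A'=A-\xi e^T.$$
On the event $\mathcal G\cap\{\operatorname{osc}_{\mathcal C}s\le c_0/2\}$ we have $s(p)\cdot e\ge c_0/2$ throughout $\mathcal C$, and we put
$$\Gamma=\Big\{\frac{A's(p)}{s(p)\cdot e}:p\in\mathcal C\Big\}\subset\mathbb R^k.$$
Off this event, put $\Gamma=\emptyset$. Write $T_r(\Gamma)$ for the closed $r$-neighbourhood of $\Gamma$.

**Proposition E.4.** *For an $\eta$-cell, $\Gamma$ lies in a ball of random radius $Y$ with $\|Y\|_q\le C_q\eta$, and*
$$\Pr\big(\mathcal G,\ \inf_{\mathcal C}|As|\le4\varepsilon\big)\le\mathbb E\operatorname{vol}_k\big(T_{8\varepsilon/c_0}(\Gamma)\big)+C_q\eta^q.$$
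*For an $\varepsilon$-cell, this probability is at most $C\varepsilon^k$.*

*Proof.* Given the hidden layers, $\xi$ is a standard Gaussian vector independent of $A'$. Since $A's(p_0)=0$, we may take $Y=(2/c_0)\operatorname{osc}_{\mathcal C}A's$ on $\mathcal G$ and $Y=0$ otherwise. By Jensen's inequality in $\xi$, its moments are at most those of $(2/c_0)\operatorname{osc}_{\mathcal C}As$.

The event $\operatorname{osc}_{\mathcal C}s>c_0/2$ has probability at most $C_q\eta^q$. On the rest of $\mathcal G$,
$$As(p)=(s(p)\cdot e)\Big(\xi+\frac{A's(p)}{s(p)\cdot e}\Big).$$
Thus $\inf_{\mathcal C}|As|\le4\varepsilon$ forces $-\xi\in T_{8\varepsilon/c_0}(\Gamma)$. The density of $\xi$ is at most one, which proves the inequality. The tube has volume at most $C(Y+\varepsilon)^k$, and taking $q=k$ gives the last claim. ∎

We now prove Theorem 3.1. We may assume that $\varepsilon$ is small. Put $\delta_0=\max(\varepsilon^2,1/n)$. Since $\Phi_n(\varepsilon)\ge n^{-\beta k}$, Proposition E.3 allows us to work on $\mathcal G$. It suffices to bound the probability by
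$$C\varepsilon^{k-2m}\delta_0^{-(m-1)/2}.\tag{2}$$
In a chart, let $\hat H(u)=H_L(\varphi(u))D\varphi(u)$. By Proposition E.1, both $\hat H$ and $A\hat H$ have supremum $O(1)$ in every $L^q$. They also have oscillation $O(\sqrt r)$ in every $L^q$ on balls of radius $r\ge1/n$. Moreover,
$$s(p)=\int_0^1\hat H(u+at\omega)\,\omega\,da.\tag{3}$$

**Distant pairs.** For fixed $r>0$, cover the pairs with $|x-y|\ge r$ by $C\varepsilon^{-2m}$ sets of diameter $\varepsilon$. The Lipschitz bounds in Proposition E.1 make each set an $\varepsilon$-cell, with constants depending on $r$. Let $\lambda^{(r)}$ be defined as $\lambda$, using only these pairs. Proposition E.4 gives
$$\Pr\big(\mathcal G,\ \lambda^{(r)}(F_n)\le4\varepsilon\big)\le C_r\varepsilon^{k-2m}.\tag{4}$$
For $r=r_0$ this is bounded by (2).

**Long chords.** Consider $t\in[\delta,2\delta]$, where $\delta=2^j\delta_0\le\rho$ and $j\ge0$. Divide the ranges of $u$ and $t$ with mesh $\varepsilon\sqrt\delta\le\delta$, and divide the sphere with mesh $\varepsilon$. The number of product sets is at most
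$$C(\varepsilon\sqrt\delta)^{-m}\cdot\frac{\sqrt\delta}{\varepsilon}\cdot\varepsilon^{-(m-1)}=C\delta^{-(m-1)/2}\varepsilon^{-2m}.$$
The chords of one set lie over a ball $B$ of radius $C\delta$.

The derivative of $s$ along a segment in $u$ is given by $(\hat H(u+t\omega)-\hat H(u))/t$. Its derivative in $t$ is $(\hat H(u+t\omega)\omega-s)/t$. Both have norm at most $\operatorname{osc}_B\hat H/\delta$, the second by (3). In $\omega$, the Lipschitz constant of $s$ is at most $\sup_B|\hat H|$. The oscillation of $s$ on the set is therefore at most
$$C\varepsilon\big(\delta^{-1/2}\operatorname{osc}_B\hat H+\sup_B|\hat H|\big).$$
The same holds for $As$, with $A\hat H$ in place of $\hat H$. Each set is thus an $\varepsilon$-cell and contributes at most $C\varepsilon^k$. Since $m\ge2$, the sum over $j$ is geometric and is bounded by (2).

**Short chords.** For $t\le\delta_0$, divide $U$ with mesh $\delta_0$ and the sphere with mesh $\sqrt{\delta_0}$. By (3), this gives $\sqrt{\delta_0}$-cells, and there are at most $C\delta_0^{-m-(m-1)/2}$ of them. If $\varepsilon\ge n^{-1/2}$, they are $\varepsilon$-cells, and their total contribution is bounded by (2).

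Suppose instead that $\varepsilon<n^{-1/2}$ and $M$ is analytic. The endpoints of the chords in a cell lie in a ball $B\subset\mathbb R^{n_{\rm in}}$ of radius $C/n$. The variable $K=K_L(B)$ has bounded moments.

A collection of $K$ half-spaces in $\mathbb R^{n_{\rm in}}$ has at most $(K+1)^{n_{\rm in}}$ membership patterns. Applying this layer by layer, we divide $B$ into at most $(K+1)^{n_{\rm in}L}$ sets on which $h_L$ is affine. The factor $1/t$ cancels in the definition of $\Gamma$. Hence $\Gamma$ is contained in a union of at most $(K+1)^{2n_{\rm in}L}$ sets of the form
$$\{P(x,y)/Q(x,y):x,y\in M,\ Q(x,y)\ne0\},$$
where $P$ and $Q$ are affine, with values in $\mathbb R^k$ and $\mathbb R$ respectively.

These sets have dimension at most $2m$. They form one definable family, which does not depend on $n$. Proposition B.1 and Cauchy–Schwarz give
$$\mathbb E\operatorname{vol}_k\big(T_{8\varepsilon/c_0}(\Gamma)\big)\le C\varepsilon^k\,\mathbb E\big[(K+1)^{2n_{\rm in}L}(1+Y/\varepsilon)^{2m}\big]\le C\varepsilon^{k-2m}n^{-m}.$$
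For large $q$, the error $C_qn^{-q/2}$ in Proposition E.4 is smaller than this. Summing over the $Cn^{m+(m-1)/2}$ cells gives (2) and completes the proof. ∎

## F Proof of Theorem 3.2

Work in one chart, with coordinate vectors $e_1,\dots,e_{n_{\rm in}}$. Let $\mu$ be the uniform probability measure on the chords in
$$U\times[1/n,2/n]\times\{\omega\in S^{m-1}:|\omega-e_1|\le\gamma\}.$$
These chords satisfy $|v-e_1|\le2\gamma$. Quantities belonging to a second chord $p'$ carry a prime.

In this appendix $z_i(x)=w_i\cdot x+b_i$ is a neuron of the first layer. Let $\theta_i=\theta_i(p)$ be the fraction of the segment $[x,y]$ on which it is active. The $i$th coordinate of $s_1(p)$ is then $\sqrt{2/n}\,\theta_i\,w_i\cdot v$. Define
$$d(p,p')^2=|v-v'|^2+\frac1n\sum_i(\theta_i-\theta_i')^2(w_i\cdot v)^2.$$
We first reduce the problem to this quantity, which involves only the first layer.

**Proposition F.1.** *Fix $p,p'$. Outside an event of the hidden layers of probability at most $Ce^{-cn}$, for $0<\varepsilon\le1$,*
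$$\Pr_A(|As|\le\varepsilon)\ge c\varepsilon^k,\qquad\Pr_A(|As|\le\varepsilon,\ |As'|\le\varepsilon)\le\frac{C\varepsilon^{2k}}{\max(d(p,p'),\varepsilon)^k}.$$

*Proof.* Assume the conclusions of Proposition E.2. Assume also that the first weight matrix has operator norm at most $2\sqrt n$, which fails with exponentially small probability. Then $c\le|s|,|s'|\le C$, and the first inequality follows.

For $a\in\mathbb R$, put $\eta=|s-as'|$. Proposition E.2 gives
$$|s_1-as_1'|+|v-av'|\le C\eta.$$
The unit vectors $\omega,\omega'$ are close to $e_1$, so $|1-a|\le2|\omega-a\omega'|\le C\eta$. Consequently $|s_1-s_1'|+|v-v'|\le C\eta$. The identity
$$(\theta_i-\theta'_i)\,w_i\cdot v=(\theta_i\,w_i\cdot v-\theta_i'\,w_i\cdot v')-\theta_i'\,w_i\cdot(v-v')$$
now gives $d(p,p')\le C\eta$. Thus the distance from $s$ to the line $\mathbb Rs'$ is at least $c\,d(p,p')$.

Given $As'$, the coordinates of $As$ are independent Gaussians whose standard deviation is this distance. Together with $\Pr_A(|As'|\le\varepsilon)\le C\varepsilon^k$, this proves the second inequality. ∎

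The next estimate counts the boundaries that pass between two chords.

**Proposition F.2.** *For fixed $p,p'$,*
$$\mathbb E\big(d(p,p')+n^{-1/2}\big)^{-k}\le C\big(|\omega-\omega'|+|u-u'|^{1/2}\big)^{-k}.$$

*Proof.* Since $d\ge|\omega-\omega'|$, it suffices to prove the bound $C|u-u'|^{-k/2}$. This is immediate when $|u-u'|\le C_1/n$, so suppose that $|u-u'|>C_1/n$ for a large constant $C_1$.

With probability at least $1/4$, the vector $w_i$ satisfies
$$|w_i\cdot(x'-x)|\ge|x'-x|/4,\qquad|w_i\cdot v|\ge1/4,\qquad|w_i|\le2\sqrt{n_{\rm in}}.$$
The images of the segments $[x,y]$ and $[x',y']$ under $w_i$ then have length $O(1/n)$. They are separated by a gap of length at least $|x'-x|/8$, which lies in a fixed bounded interval. The bias density is bounded below there. So $-b_i$ falls in the gap with probability at least $c|u-u'|$, and in that case $|\theta_i-\theta_i'|=1$.

It follows that $nd^2\ge N/16$, where $N$ is binomial with mean at least $cn|u-u'|$. Chernoff's bound gives $\mathbb E(1+N)^{-k/2}\le C(\mathbb EN)^{-k/2}$, as required. ∎

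To distinguish chords at finer scales we use boundaries that pass through them. Consider the $m+1$ pairs $(w^*,\theta^*)$ given by
$$(e_1,\tfrac14),\qquad(e_1,\tfrac34),\qquad(e_1+e_j,\tfrac12)\quad(2\le j\le m).$$
Call $p$ *pinned* if, for each pair, some neuron satisfies $|w_i-w^*|\le\gamma$ and $|\theta_i(p)-\theta^*|\le\gamma$.

**Proposition F.3.** *Each $p$ is pinned with probability at least $c$. If $p$ is pinned and $r\le1/(16\sqrt n)$, then*
$$\mu\{p':d(p,p')\le r\}\le Cn^{-(m-1)/2}r^{2m}.$$

*Proof.* If $|w_i-w^*|\le\gamma$, then $w_i\cdot v\ge1/2$ for every chord under consideration. For $\theta\in(0,1)$, we then have $\theta_i(p)=\theta$ exactly when
$$w_i\cdot x+b_i=-(1-\theta)\,t\,w_i\cdot v.\tag{5}$$
The admissible biases therefore fill an interval of length at least $\gamma/n$ inside a fixed bounded set. A neuron matches a given pair with probability at least $c/n$. Splitting the layer into $m+1$ groups of comparable size, one for each pair, proves the first claim.

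Now let $p$ be pinned and $d(p,p')\le r$. We have $|\omega-\omega'|\le|v-v'|\le r$. Each of the $m+1$ selected neurons satisfies $|\theta_i-\theta_i'|\le2r\sqrt n\le1/8$, so $\theta_i'\in(0,1)$. Subtracting (5) for the two chords gives
$$w_i\cdot(x'-x)+(1-\theta_i)(w_i\cdot v)(t'-t)=t'\big[(1-\theta_i)\,w_i\cdot v-(1-\theta_i')\,w_i\cdot v'\big]=O(r/\sqrt n).\tag{6}$$
Write $\Delta u=u'-u$ and $\Delta t=t'-t$. Up to an error $O(\gamma(|\Delta u|+|\Delta t|))$ with an absolute constant, the left sides of (6) are
$$\Delta u_1+\tfrac34\Delta t,\qquad\Delta u_1+\tfrac14\Delta t,\qquad\Delta u_1+\Delta u_j+\tfrac12\Delta t\quad(2\le j\le m).$$
These $m+1$ linear forms are independent. For small enough $\gamma$, we conclude that $|\Delta u|+|\Delta t|\le Cr/\sqrt n$. The $\mu$-measure of such $p'$ is at most $C(r/\sqrt n)^m\cdot r\sqrt n\cdot r^{m-1}$. ∎

We can now prove Theorem 3.2. Put
$$Z=\varepsilon^{-k}\int\mathbf 1\{p\text{ is pinned},\ |As(p)|\le\varepsilon\}\,d\mu(p).$$
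Since $|x-y|\ge t$, the event $Z>0$ implies $\lambda(F_n)\le\varepsilon$. Propositions F.1 and F.3 give $\mathbb EZ\ge c$ and
$$\mathbb EZ^2\le C\,\mathbb E\iint\frac{\mathbf 1\{p\text{ is pinned}\}}{\max(d(p,p'),\varepsilon)^k}\,d\mu(p')\,d\mu(p)+C\varepsilon^{-2k}e^{-cn}.$$
The last term is bounded because $\varepsilon\ge n^{-\beta}$. Let $\eta=\max(\varepsilon,n^{-1/2})$, and split the integral into two parts.

Where $\max(d,\varepsilon)\ge1/(16\sqrt n)$, the integrand is at most $C(d+\eta)^{-k}$. The set of $p'$ with $|\omega-\omega'|+|u-u'|^{1/2}\le r$ has measure at most $Cr^{3m-1}$. Proposition F.2 and a sum over dyadic $r\ge\eta$ bound this part by
$$C\quad\text{if }k<3m-1,\qquad\qquad C\eta^{3m-1-k}\quad\text{if }k>3m-1.\tag{7}$$

The other part is empty unless $\varepsilon<1/(16\sqrt n)$. For $k>2m$, Proposition F.3 and a sum over dyadic $r\ge\varepsilon$ bound it by
$$Cn^{-(m-1)/2}\varepsilon^{2m-k}.\tag{8}$$

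For $k>2m$, both (7) and (8) are at most $C\max(1,\varepsilon^{2m-k}\eta^{m-1})=C/\Phi_n(\varepsilon)$. The inequality $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ proves the first claim. If $k\le3m-2$ and $\varepsilon=n^{-1/2}$, only (7) contributes. Then $\mathbb EZ^2\le C$, which proves the second claim. ∎

## G Proof of Theorem 3.3

Put $\Sigma_0(x,y)=x\cdot y$ and $\nu_l(x)=(|x|^2+l\tau^2)^{1/2}$. The law of large numbers, applied layer by layer, shows that $h_l(x)\cdot h_l(y)$ converges in probability to
$$\Sigma_l(x,y)=\sum_{j\ge0}a_j\,\big(\nu_l(x)\nu_l(y)\big)^{1-j}\big(\tau^2+\Sigma_{l-1}(x,y)\big)^j.\tag{9}$$
Here the $a_j\ge0$ are the squared coefficients of $\sqrt2\sigma$ in the orthonormal Hermite basis. They sum to one, and $a_1=1/2$ (Daniely et al., 2016).

Let $F_\infty$ have $k$ independent centred Gaussian coordinates with covariance $\Sigma_L$. The finite dimensional distributions of $F_n$ converge to those of $F_\infty$. The Lipschitz bounds in Proposition E.1 give tightness, so convergence in law holds for the locally uniform topology.

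**Proposition G.1.** *The field $F_\infty$ is almost surely $C^1$. For balls $B$ of radius $r$ in a fixed bounded set,*
$$\|\operatorname{osc}_BDF_\infty\|_q\le C\sqrt r,\qquad\big\|\sup_B|DF_\infty|\big\|_q\le C.\tag{10}$$
*Moreover, $\lambda(F_n)$ converges in law to $\lambda(F_\infty)$.*

*Proof.* The essential oscillation of $Df$ on $B$ is the supremum of $|\int f\,\nabla(\zeta-\zeta')^T|$ over smooth probability densities $\zeta,\zeta'$ supported inside $B$. It is therefore lower semicontinuous under uniform convergence. So is the essential supremum of $|Df|$. Proposition E.1 gives (10), at first for these essential quantities.

Let $\Omega_r(f)$ be the largest essential oscillation of $Df$ on a ball of radius $r$ centred in $B_*$. Each such ball lies in one of $Cr^{-n_{\rm in}}$ fixed balls of radius $2r$. Taking $q=6n_{\rm in}$ gives
$$\mathbb E\,\Omega_r(F_n)\le Cr^{1/3}\qquad\text{for }1/r\le n\le\infty.\tag{11}$$
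By monotonicity, $\Omega_r(F_\infty)\to0$ almost surely. Thus $F_\infty$ is $C^1$ on $B_*$, which can be taken arbitrarily large.

For small $r$ and Lipschitz $f$, we claim that
$$0\le\lambda^{(r)}(f)-\lambda(f)\le C\big(\Omega_{Cr}(f)+r\operatorname{Lip}_{B_*}(f)\big).\tag{12}$$
Compare a chord $(u,t,\omega)$ of length less than $r$ with the chord $(u,r,\omega)$, whose length is at least $r$. Their unit directions differ by $O(r)$. Both lie in a ball of radius $Cr$, on which $f$ is a linear map plus a map with Lipschitz constant at most $\Omega_{Cr}(f)$. This proves (12).

The functional $\lambda^{(r)}$ is continuous under uniform convergence, so $\lambda^{(r)}(F_n)$ converges in law to $\lambda^{(r)}(F_\infty)$. Letting $r\to0$ and using (11) and (12) completes the proof. ∎

Stability is therefore equivalent to $\Pr(\lambda(F_\infty)=0)=0$. This shows that statements 1 and 2 are equivalent. Theorem 3.2 shows that they imply statement 3. It remains to prove statement 2 when $k\ge3m-1$.

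Consider kernels of the form $\sum_if_i(x)f_i(y)$, with countably many smooth $f_i$ and $\sum_if_i(x)^2<\infty$. This class is closed under products and under convergent sums with nonnegative coefficients. By (9) and induction, it contains $\Sigma_L$. Following the term $j=1$ through the layers, we can take $f_i(x)=2^{-L/2}x_i$ for $i\le n_{\rm in}$. We may thus realize $F_\infty$ as the $C^1$ version of
$$F_\infty(x)=\sum_i\xi_if_i(x),\tag{13}$$
with independent standard Gaussian vectors $\xi_i\in\mathbb R^k$. In a chart, write $J(u)=D(F_\infty\circ\varphi)(u)\in\mathbb R^{k\times m}$.

**Proposition G.2.** *Almost surely, $J(U)$ has zero $2m$-dimensional Hausdorff measure.*

*Proof.* By (10), a cube $Q\subset U$ of side $r$ satisfies
$$\|\operatorname{osc}_QJ\|_q\le C\sqrt r.\tag{14}$$
Write $Q=u_Q+[0,r]^m$. The fields $r^{-1/2}(J(u_Q+r\,\cdot)-J(u_Q))$ on $[0,1]^m$ are centred and Gaussian. By (14) and Kolmogorov's criterion, they form a tight family in the uniform norm.

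Fix $\eta>0$. By tightness, there is a finite collection of balls of radius $\eta/2$ whose union has probability at least $1/2$ for every $Q$. For each $Q$, one of these balls has probability at least $c(\eta)>0$. Anderson's (1955) inequality says that a centred Gaussian measure gives a centred ball at least as much mass as any of its translates. Hence
$$\Pr(\operatorname{osc}_QJ\le\eta\sqrt r)\ge c(\eta).\tag{15}$$

Fix $u\in U$ off the dyadic boundaries. Let $Q_j$ be the dyadic cube of generation $j$ containing $u$, and let $r_j$ be its side. Removing finitely many terms from (13) changes $\operatorname{osc}_{Q_j}J$ by $O(r_j)$, since the $f_i$ are smooth. By Kolmogorov's zero–one law,
$$\liminf_{j\to\infty}r_j^{-1/2}\operatorname{osc}_{Q_j}J$$
is almost surely constant. By (15) and the reverse Fatou lemma, it is at most $\eta$ with positive probability for every $\eta>0$. The constant is therefore zero.

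Fix $\eta$ again, and call a dyadic cube *good* if it satisfies the inequality in (15). Let $\pi_j(u)$ be the probability that none of $Q_0,\dots,Q_j$ is good. We have just shown that $\pi_j(u)\to0$.

Cover $U$ by the maximal good cubes of generation at most $j$, together with the remaining cubes of generation $j$. The good cubes have disjoint interiors, so they contribute at most $\eta^{2m}\operatorname{vol}_m(U)$ to $\sum_Q(\operatorname{osc}_QJ)^{2m}$. By Cauchy–Schwarz and (14) with $q=4m$, the expected contribution of the remaining cubes is at most
$$C\int_U\pi_j(u)^{1/2}\,du.$$
This tends to zero as $j\to\infty$. Letting $\eta\to0$, we find that almost surely $J(U)$ has covers for which $\sum\operatorname{diam}^{2m}$ is arbitrarily small. ∎

We now finish the proof of Theorem 3.3. Adding output coordinates cannot decrease $\lambda$, so assume that $k=3m-1$. Since $m\ge2$, we have $k>2m$. Passing to the limit in (4) gives
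$$\Pr\big(\lambda^{(r)}(F_\infty)<4\varepsilon\big)\le C_r\varepsilon^{k-2m}.$$
Letting $\varepsilon\to0$ for each rational $r>0$ shows that $F_\infty$ is almost surely injective on $M$.

Let $V\subset\mathbb R^{k\times m}$ be the set of matrices of rank less than $m$. It is algebraic, of codimension $k-m+1=2m$. By Proposition B.1, the $r$-neighbourhood of any fixed bounded part of $V$ has volume $O(r^{2m})$ for $r\le1$. Together with Proposition G.2, this shows that the difference set $V-J(U)$ almost surely has Lebesgue measure zero.

The first $m$ terms of (13) contribute to $J$ the constant matrix $\Xi=2^{-L/2}(\xi_1,\dots,\xi_m)$. This matrix has a density and is independent of $J'=J-\Xi$. The set $V-J'(U)$ is a translate of $V-J(U)$, so it is also almost surely null. Conditioning on $J'$ gives
$$\Pr\big(J(u)\in V\text{ for some }u\in U\big)=\Pr\big(\Xi\in V-J'(U)\big)=0.$$
Finitely many charts cover $M$, so $F_\infty$ is almost surely an immersion. Since it is also injective, it is an embedding. ∎
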